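# The Price of Weighted Averages for Strategy Selection in Single-Decision Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling methods for influence diagrams commonly estimate each action's value by a weighted average of sampled utilities and select the largest estimate. We determine how much this design can lose. We consider one decision with $k$ actions, a known distribution of states and observations, and bounded utilities available through simulation. Our measure is the worst-case expected regret of a complete strategy.

We construct a diagram with $d$ binary state variables on which, for every sufficiently large fixed $k$, regret $1/8$ requires $\Omega(d)$ samples whenever the sampled states and the weights do not depend on the sampled utilities. A thresholding method needs $O(\log d)$ samples. The two regrets can differ by a factor of order $\sqrt{k/\ln k}$. We then prove that this factor is the largest possible. In every diagram of this kind, some weighted-average method with $N\ln^4(2k)$ samples has regret $O(\sqrt{k/\ln k})$ times that of the best adaptive method with $N\ge k$ samples.

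## Introduction

An *influence diagram (ID)* describes a decision problem in which we see part of an uncertain system, act, and receive a utility. A *strategy* assigns an action to each possible observation. When exact evaluation is too expensive, we can look for a good strategy by simulating the diagram.

Ortiz & Kaelbling (2000a) give three methods for this task. Their *traditional method* computes a likelihood-weighted average of sampled utilities for each action and observation, and selects the largest. Their *sequential* and *comparison-based* methods use the same averages but choose the sample sizes adaptively. Several improvements suggest themselves. We could share samples between observations, change the importance function, normalize the weights, or accept some bias in exchange for a smaller variance.

In this paper we ask how close to optimal such improvements can bring a weighted average. With a single observation, the traditional method is within a factor $O(\ln k)$ of the best worst-case sample size. For a complete strategy the situation is very different.

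We first present an ID in which each state variable is observed with probability $1/k$. For large fixed $k$, every weighted average whose states and weights are chosen without looking at the utilities needs exponentially more samples than a simple nonlinear method. The two adaptive stopping rules do not remove the exponential gap.

We then prove a lower bound, valid for every single-decision ID and every adaptive method, which shows that the example is extremal. If weighted averages are allowed $\ln^4(2k)$ times as many samples, the largest factor they can lose in regret is $\Theta(\sqrt{k/\ln k})$. With equal sample sizes, we locate this factor between the orders $\sqrt{k/\ln k}$ and $\sqrt{k\ln k}$.

Throughout, the distribution of the variables preceding the decision is known, and regret is worst-case over bounded, possibly random, utilities. All samples are drawn before the observation is revealed. We count samples and not computation.

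## Notation

There are $k\ge2$ actions, and $L=\ln(2k)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $z^+=\max(z,0)$. We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms.

For matrices indexed by observations $o$ and states $x$, we write $\langle A,A'\rangle=\sum_{o,x}A_{ox}A'_{ox}$ and denote the entrywise product by $A\circ A'$. Powers and functions of such matrices are also entrywise.

## Definitions

**Probability model** Let $O$ be the observation. Let $X$ collect the variables preceding the decision on which the rest of the ID depends. In the notation of Ortiz & Kaelbling we can always take $X=(\boldsymbol S,\boldsymbol O)$. Both variables take finitely many values, and the matrix $P_{ox}=\Pr\{O=o,X=x\}$ is known. We delete values of probability zero; in lower bounds, such states can be given utility zero.

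**Utility model** For each state $x$ and action $a$, the rest of the ID produces a random utility in $[-1,1]$. Its distribution is unknown, and its mean is $u_a(x)$. A *sample* is an independent draw of this utility at a pair $(x,a)$ of our choice.

**Value of a strategy** Following Ortiz & Kaelbling, we use the unnormalized values $V_o(a)=(Pu_a)_o$. The *regret* of a strategy $\pi$ is
$$V^*-V^\pi=\sum_o\Big(\max_aV_o(a)-V_o(\pi(o))\Big).$$
If $\pi(o)$ maximizes estimates $\hat V_o(a)$, then
$$V^*-V^\pi\le2\sum_o\max_a|\hat V_o(a)-V_o(a)|.\tag{1}$$

**Methods** A *method* chooses samples adaptively, using $P$ and a random seed, and outputs a strategy. We denote by $R(N)$ the infimum, over methods with at most $N$ samples, of the worst-case expected regret over utility models.

A *weighted-average method* chooses all its pairs $(x,a)$ without looking at the utilities. Having received $U_{a,1},\dots,U_{a,n_a}$ for action $a$, it computes
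$$\hat V_o(a)=b_a(o)+\sum_{i=1}^{n_a}w_{a,i}(o)\,U_{a,i}$$
and selects a maximizer for each $o$. The real coefficients and the tie-breaking order may depend arbitrarily on $P$, $o$, the seed and the sampled states, but not on the utilities. We define $W(N)$ like $R(N)$, with the infimum restricted to these methods.

The class contains the traditional method. It also contains ordinary and self-normalized importance sampling with any fixed importance function, and least-squares or kernel regression of each $u_a$ with fixed tuning. Samples may be shared between observations.

## Concentration Inequalities: Results

We use three standard results. See Boucheron, Lugosi, & Massart (2013) and Devroye, Györfi, & Lugosi (1996).

**Lemma 1** *If $\mathbb Ee^{\lambda Z_i}\le e^{\lambda^2v/2}$ for all $\lambda$ and $i\le s$, then $\mathbb E\max_iZ_i\le\sqrt{2v\ln s}$. If each of $Z_1,\dots,Z_k$ is a sum of independent centered terms, bounded in absolute value by $b$ and with total variance at most $v$, then $\mathbb E\max_a|Z_a|\le\sqrt{2vL}+bL/3$.*

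**Lemma 2** *If $g$ is a standard Gaussian vector and $f$ is $\kappa$-Lipschitz, then*
$$\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2,\qquad\mathbb Ee^{\lambda(f(g)-\mathbb Ef(g))}\le e^{\lambda^2\kappa^2/2}.$$
*The maximum of $k$ independent standard normal variables has mean at least $c\sqrt L$.*

**Lemma 3** *Let $f$ range over a space of real functions, of dimension at most $v$, on a set of $s$ points. There are at most $(s+1)^v$ distinct sets $\{f>0\}$. For independent uniform signs $\varepsilon_j$,*
$$\mathbb E\sup_f\Big|\sum_{j:f(j)>0}\varepsilon_j\Big|\le C\sqrt{vs}.$$

## The Missing-Data Problem

In the *missing-data problem*, $X$ is uniform on $\{-1,1\}^d$. Independently for each $j$, we have $O_j=X_j$ with probability $1/k$ and $O_j=0$ otherwise. Thus the $O_j$ are independent and symmetric, with variance $1/k$.

### Weighted-Average Methods

**Theorem 1** *In the missing-data problem,*
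$$W(N)\ge\frac14-C\sqrt{\frac{N+k}{d}}.$$
*This holds even if each action's utility is a deterministic function of one state variable.*

**Proof.** We may assume $d\ge k$. Independently for each action, draw $(j_a,s_a)$ uniformly from $\{1,\dots,d\}\times\{-1,1\}$, and let the utility of $a$ be $s_aX_{j_a}$. Its conditional mean given $O$ is $Z_a=s_aO_{j_a}$.

We have $\Pr\{Z_a=1\}=1/(2k)$. For $a\ne b$, the events $Z_a=Z_b=1$ and $Z_a=Z_b=-1$ each have probability at most $\frac14(k^{-2}+(kd)^{-1})\le1/(2k^2)$. By inclusion-exclusion,
$$\mathbb EV^*=\mathbb E\max_aZ_a\ge\frac12-\frac{\binom k2+1}{2k^2}\ge\frac14.\tag{2}$$

Now fix the seed, and hence the sampled states. Fix an action $a$ and the pairs $(j_b,s_b)$ for $b\ne a$. Let $H_o$ be the set of values of $(j_a,s_a)$ for which the method selects $a$ at $o$. The expected contribution of $a$ to the value of the output strategy is
$$\frac1{2d}\,\mathbb E\sum_{(j,s)\in H_O}sO_j.\tag{3}$$

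Let $z_j\in\{-1,1\}^{n_a}$ list the $j$th coordinates of the states sampled for $a$. If $(j_a,s_a)=(j,s)$, the utilities received for $a$ form the vector $sz_j$. The other actions' estimates do not depend on $(j,s)$. Hence $H_o=\{(j,s):f_o(sz_j)>0\}$ for some affine function $f_o$. A non-strict inequality caused by tie-breaking can be made strict because there are finitely many points.

Condition on the support of $O$, whose expected size is $d/k$. The nonzero coordinates are then independent uniform signs. Apply Lemma 3 with $v=n_a+1$ separately to $s=1$ and $s=-1$. By Jensen's inequality, (3) is at most $C\sqrt{(n_a+1)/(kd)}$. Since $\sum_an_a\le N$, the sum over actions is at most $C\sqrt{(N+k)/d}$. Subtracting this from (2) proves the theorem. ∎

### Sequential and Comparison-based Methods

As published, the two adaptive methods of Ortiz & Kaelbling draw new samples for each of the $3^d$ observations. The next result applies even if all observations read from one shared pool.

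**Theorem 2** *Suppose a method chooses a pool of $n$ samples without looking at the utilities, and receives the utility vector $U$. Suppose that, given its seed, it selects the action for $o$ by applying one rule, the same for all $o$, to the outcomes of $T\ge1$ tests $f_{o,i}(U)>0$. If each $f_{o,i}$ is a polynomial of degree at most 2, then the worst-case expected regret in the missing-data problem is at least*
$$\frac14-(n+1)\sqrt{\frac{kT\ln(2d+1)}d}.$$

**Proof.** We change only the bound on (3). The polynomials form a space of dimension at most $(n+1)^2$. By Lemma 3, all the sets $H_o$ belong to one family of size at most $(2d+1)^{T(n+1)^2}$. Conditioning on the support of $O$ and applying Lemma 1 bounds (3) by
$$\frac1{2d}\sqrt{2(d/k)\,T(n+1)^2\ln(2d+1)}.$$
We sum over actions and use (2). ∎

Each branch of the sequential or comparison-based method compares constants, variance estimates, or affine functions of running averages. Such a comparison is specified by $o$ and a bounded number of actions and sample counts. Both methods, with a default action if the pool runs out, therefore satisfy the hypothesis with $T$ polynomial in $n$ and $k$. For fixed $k$, they need a pool of size $d^{\Omega(1)}$ to achieve regret $1/8$.

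### Thresholding Method

The method in Algorithm 1 estimates the effect of each state variable on each action and discards the small effects.

**Algorithm 1** Thresholding Method

1. For each action $a$, draw $n$ independent uniform states and sample their utilities $U$.
2. Let $\bar\theta_{a,0}$ be the average of $U$, and $\bar\theta_{a,j}$ the average of $Ux_j$ for $j=1,\dots,d$.
3. With $\tau=(kL)^{-1/2}$, let $\hat\theta_{a,j}=\operatorname{sign}(\bar\theta_{a,j})(|\bar\theta_{a,j}|-\tau)^+$.
4. Output the strategy $\pi(o)=\operatorname{argmax}_a\big(\bar\theta_{a,0}+\sum_{j=1}^d\hat\theta_{a,j}o_j\big)$.

**Theorem 3** *In the missing-data problem, Algorithm 1 with $n=\lceil2kL\ln(2k^2(d+1))\rceil$ samples per action has expected regret at most $9\sqrt{L/k}$ for every utility model.*

**Proof.** Expand $u_a(x)=\sum_F\theta_{a,F}\prod_{j\in F}x_j$ over subsets $F$ of the coordinates. Then $\sum_F\theta_{a,F}^2\le1$, and
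$$\mathbb E[u_a(X)\mid O]=\sum_F\theta_{a,F}\prod_{j\in F}O_j.$$
The products on the right are orthogonal, with second moments $k^{-|F|}$. The part with $|F|\ge2$ thus has second moment at most $k^{-2}$. Its largest absolute value over the $k$ actions has mean at most $k^{-1/2}$.

By Hoeffding's inequality and the union bound, with probability at least $1-1/k$ all averages in step 2 are within $\tau$ of their means. Fix samples for which this happens. The errors $e_{a,j}=\hat\theta_{a,j}-\theta_{a,\{j\}}$ then satisfy
$$|e_{a,j}|\le\min(|\theta_{a,\{j\}}|,2\tau).$$
Hence $\sum_je_{a,j}O_j$ has variance at most $1/k$ and terms bounded by $2\tau$. By Lemma 1, the largest error in the $k$ conditional means has expectation at most
$$\tau+\sqrt{2L/k}+2\tau L/3+k^{-1/2}\le3.7\sqrt{L/k}.$$
Regret never exceeds 2. By (1), its expectation is at most $7.4\sqrt{L/k}+2/k\le9\sqrt{L/k}$. ∎

Note that Theorem 3 makes no sparsity assumption. For sufficiently large fixed $k$, it achieves regret $1/8$ with $O(\log d)$ samples, where Theorem 1 requires $\Omega(d)$.

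## A Lower Bound for All Methods

We now bound how much any method can improve on weighted averages.

**Theorem 4** *For every $P$, every $k\ge2$ and every integer $N\ge k$,*
$$R(N)\ge\frac{c}{\sqrt{kL}}\,W(N)\qquad\text{and}\qquad R(N)\ge c\sqrt{\frac Lk}\;W(NL^4).$$

**Corollary 1** *The smallest factor $\rho(k)$ such that $W(NL^4)\le\rho(k)R(N)$ for all $P$ and all $N\ge k$ is $\Theta(\sqrt{k/\ln k})$. The same holds if $NL^4$ is replaced by any larger budget polynomial in $N$ and $k$.*

**Proof of Corollary 1.** Theorem 4 gives the upper bound. For the lower bound, fix $k$, take $N=kn$ from Theorem 3, and let $d\to\infty$. The larger budget is $o(d)$, so by Theorem 1 weighted averages have regret at least $1/4-o(1)$. Meanwhile $R(N)\le9\sqrt{L/k}$. ∎

The proof of Theorem 4 has three parts. We first analyze weights derived from an arbitrary matrix $B$. We then split $P$ into a part that is cheap to estimate and a remainder whose size is controlled by $R(N)$. Finally, we show that a large bias in the remainder yields utility models on which every method has large regret.

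### Signed-Weight Method

For a matrix $A$ and a positive probability vector $q$ on the states, define
$$\|A\|_{(k)}=\max_{u_1,\dots,u_k}\sum_o\max_a|(Au_a)_o|,\qquad\nu_q(A)=\sum_o\Big(\sum_x\frac{A_{ox}^2}{q_x}\Big)^{1/2},$$
where the $u_a$ take values in $[-1,1]$. Algorithm 2 is a weighted-average method with parameters $B$, $q$ and $n$.

**Algorithm 2** Signed-Weight Method

1. For each action, draw $n$ independent states from $q$ and sample their utilities $U$.
2. Let $s_o=(\sum_xB_{ox}^2/q_x)^{1/2}$. Set $w_o(x)=B_{ox}/q_x$ if this is at most $s_o\sqrt{n/L}$ in absolute value, and $w_o(x)=0$ otherwise.
3. Let $\hat V_o(a)$ be the average of $w_o(x)U$ over the samples for $a$. Select a maximizer.

**Lemma 4** *For every $B$, $q$ and integer $n\ge1$,*
$$W(kn)\le2\|P-B\|_{(k)}+7\sqrt{L/n}\;\nu_q(B).$$

**Proof.** Rows with $s_o=0$ have no sampling error. In the other rows, discarding the large weights moves the mean of $\hat V_o(a)$ away from $(Bu_a)_o$ by at most $s_o^2/(s_o\sqrt{n/L})=s_o\sqrt{L/n}$. Lemma 1 applies to the centered estimates with $v=s_o^2/n$ and $b=2s_o/\sqrt{nL}$. Therefore
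$$\mathbb E\max_a|\hat V_o(a)-(Bu_a)_o|\le(1+\sqrt2+2/3)\,s_o\sqrt{L/n}.$$
The result follows from (1). ∎

### Splitting the Probability Model

Given positive probability vectors $p$ on observations and $q$ on states, write
$$\tilde A_{ox}=A_{ox}/\sqrt{p_oq_x},\qquad\tilde u(x)=\sqrt{q_x}\,u(x).$$
Then $(Au)_o=\sqrt{p_o}\,(\tilde A\tilde u)_o$.

We call vectors $(y_x)$ in a Euclidean space *$m$-diffuse* if $\|y_x\|\le1$ and $\sum_xq_xy_xy_x^{\top}\preceq I/m$. The second condition is equivalent to
$$\Big\|\sum_xe_x\sqrt{q_x}\,y_x\Big\|^2\le\|e\|^2/m\quad\text{for all }e.\tag{4}$$

**Lemma 5** *For every $t>35R(N)$, there are positive probability vectors $p,q$ and a decomposition $P=B+Q$ such that $\|\tilde B\|_F\le t\sqrt N$ and $\|\tilde Q\|_{\rm op}\le t$.*

**Proof.** *Choice of $p$ and $q$.* Let $\tilde P=\sum_i\sigma_i\ell_iv_i^\top$ be a singular value decomposition. Set $\tilde B=\sum_i(\sigma_i-t)^+\ell_iv_i^\top$, so that $\|\tilde Q\|_{\rm op}\le t$. Choose $p,q$ to minimize $\Phi=\|\tilde B\|_F^2$. Since $P$ has no zero row or column, $\Phi$ tends to infinity as any coordinate of $p$ or $q$ tends to zero. The minimum is therefore attained at positive vectors.

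The quantity $\Phi$ is the squared distance from $\tilde P$ to the operator-norm ball of radius $t$. As this ball is convex, $\Phi$ is differentiable in $\tilde P$, with gradient $2\tilde B$. From now on let $i$ range over the indices with $\sigma_i>t$. Put $h_i=\sigma_i(\sigma_i-t)$ and $h=\sum_ih_i$. Then
$$\frac{\partial\Phi}{\partial q_x}=-\frac1{q_x}\sum_o\tilde B_{ox}\tilde P_{ox}=-\frac1{q_x}\sum_ih_iv_i(x)^2.$$
At the minimum this does not depend on $x$. The same reasoning applies to $p$, so
$$\sum_ih_iv_i(x)^2=hq_x,\qquad\sum_ih_i\ell_i(o)^2=hp_o.\tag{5}$$
Since $\Phi\le h$, it suffices to show $h<Nt^2$. Suppose instead that $m:=h/t^2\ge N$.

*A hard utility model.* Let $\tau_i^2=t^2h_i/(h\sigma_i^2)$, which is at most $\min(h_i/h,1/m)$. Define
$$y_x=\big(\tau_iv_i(x)/\sqrt{q_x}\big)_i,\qquad z_o=\big(\sigma_i\tau_i\ell_i(o)\big)_i.$$
By (5) and orthonormality, $(y_x)$ is $m$-diffuse, and
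$$\|z_o\|^2=t^2p_o,\qquad\sum_o\langle z_o,y_x\rangle^2=\sum_i\frac{\sigma_i^2\tau_i^4v_i(x)^2}{q_x}\le\frac{t^2}m.\tag{6}$$

Let $g$ be standard Gaussian, $G(x)=\langle g,y_x\rangle$ and $\alpha=1/6$. Action 1 has utility $\pm1$ with mean $u_1(x)=\sin(\alpha G(x))$. All other actions have utility zero. Since $(PG)_o=\sqrt{p_o}\langle z_o,g\rangle$, we have
$$\mathbb E\sum_o(PG)_o^+=t/\sqrt{2\pi}.\tag{7}$$

*The nonlinear part is small.* Let $r=u_1-\alpha G$, which is centered. The inequality $|\sin z-z|\le|z|^3/6$ gives $\mathbb E\|\tilde r\|^2\le\alpha^6$. For any vector $e$, Lemma 2 and (4) give
$$\mathbb E\langle e,\tilde r\rangle^2\le\frac{\alpha^2}m\sum_xe_x^2\,\mathbb E\big(\cos(\alpha G(x))-1\big)^2\le\frac{\alpha^6\|e\|^2}m.$$
Applying this to the rows of $\tilde B$ gives $\mathbb E\|\tilde B\tilde r\|^2\le\alpha^6\Phi/m\le\alpha^6t^2$. Also $\mathbb E\|\tilde Q\tilde r\|^2\le\alpha^6t^2$. Hence
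$$\mathbb E\sum_o|(Pr)_o|\le\mathbb E\|\tilde P\tilde r\|\le2\alpha^3t.\tag{8}$$

*The linear part cannot be learned.* Fix a method with at most $N$ samples, and fix its seed. Let $D$ be the record of its samples and $\Lambda_D(g)$ the likelihood of this record. The likelihood is positive for almost every $g$. Gaussian integration by parts gives
$$\mathbb E[g\mid D]=\mathbb E[\nabla\ln\Lambda_D(g)\mid D].$$
Summing over the samples $(x_s,U_s)$ of action 1,
$$\nabla\ln\Lambda_D(g)=\sum_s\zeta_sy_{x_s},\qquad\zeta_s=\frac{\alpha U_s\cos(\alpha G(x_s))}{1+U_s\sin(\alpha G(x_s))}.$$
Given $g$ and the earlier samples, $\zeta_s$ has mean zero and second moment $\alpha^2$. Jensen's inequality, orthogonality of martingale differences and (6) yield
$$\sum_o\mathbb E\big(\mathbb E[\langle z_o,g\rangle\mid D]\big)^2\le\alpha^2Nt^2/m\le\alpha^2t^2.$$
Let $\chi_o$ indicate that the method selects action 1 at $o$. This is a function of $D$, so the Cauchy–Schwarz inequality gives
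$$\mathbb E\sum_o\chi_o(PG)_o\le\alpha t.\tag{9}$$

The regret is $\sum_o[(Pu_1)_o^+-\chi_o(Pu_1)_o]$, and each term is 1-Lipschitz in $(Pu_1)_o$. By (7)–(9), its expectation is at least
$$\alpha t\big((2\pi)^{-1/2}-\alpha-2\alpha^2\big)>t/35.$$
This holds for every method and seed, which contradicts $t>35R(N)$. ∎

For the rest of the section, fix $t,p,q,B,Q$ as in Lemma 5. By the Cauchy–Schwarz inequality, for any finite family of functions $u_a$,
$$\nu_q(B)\le t\sqrt N,\qquad\sum_o\Big(\sum_a(Qu_a)_o^2\Big)^{1/2}\le t\Big(\sum_a\|\tilde u_a\|^2\Big)^{1/2}.\tag{10}$$

### Bounding the Bias

From now on, $m=NL$ and *diffuse* means $m$-diffuse.

**Lemma 6** *Let $(y_x)$ be diffuse, let $g_1,\dots,g_k$ be independent standard Gaussian vectors, and let $\gamma_a(x)\in[-1,1]$ be fixed. If $u_a(x)=\gamma_a(x)\sin\langle g_a,y_x\rangle$, then*
$$\mathbb E\sum_o\max_a|(Qu_a)_o|\le8t.$$

**Proof.** The vector $\tilde u=(\tilde u_1,\dots,\tilde u_k)$ is a centered, $m^{-1/2}$-Lipschitz function of $(g_1,\dots,g_k)$. By Lemmas 1 and 2 and (10),
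$$\mathbb E\sum_o\max_a|(Bu_a)_o|\le\sqrt{2L/m}\;\nu_q(B)\le\sqrt2\,t.\tag{11}$$

Give the actions utilities $\pm1$ with means $u_a$. Fix a method with at most $N$ samples, and fix its seed. Its record $D$ takes at most $2^N$ values. For a record of probability $\mu>0$, a unit vector $e$ and $\lambda>0$, Lemma 2 gives
$$\exp\big(\lambda\,\mathbb E[\langle e,\tilde u\rangle\mid D]\big)\le\mathbb E\big[\exp(\lambda\langle e,\tilde u\rangle)\mid D\big]\le\mu^{-1}\exp\big(\lambda^2/(2m)\big).$$
Optimizing $e$ and $\lambda$ gives $\|\mathbb E[\tilde u\mid D]\|^2\le2\ln(1/\mu)/m$. The entropy of $D$ is at most $N\ln2$, so
$$\mathbb E\|\mathbb E[\tilde u\mid D]\|^2\le2N\ln2/m\le1.$$

The output $\pi$ is a function of $D$. Applying (10) to the conditional means gives $\mathbb E\sum_o(Qu_{\pi(o)})_o\le t$. Using (11) twice, we find that the expected regret is at least
$$\mathbb E\sum_o\max_a(Qu_a)_o-(1+2\sqrt2)t.$$
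This holds for every method and seed, and $R(N)<t/35$. Hence $\mathbb E\sum_o\max_a(Qu_a)_o\le4t$.

For fixed $o$, the variables $Z_a=(Qu_a)_o$ are independent and symmetric. Condition on their absolute values and choose an index with the largest one. Its sign is positive with probability $1/2$. Otherwise $\max_aZ_a$ is at least some other fixed $Z_b$, which has conditional mean zero. Thus $\mathbb E\max_a|Z_a|\le2\,\mathbb E\max_aZ_a$. ∎

We call $J$ a *Gram matrix* if $J_{ox}=\langle\xi_o,y_x\rangle$ for vectors of norm at most 1. Applying (10) to the coordinates of $y_x$ shows that
$$|\langle Q,J\rangle|\le t.\tag{12}$$
We call a Gram matrix *diffuse* if $(y_x)$ can be chosen diffuse.

Taking tensor products of the vectors shows that an entrywise product of Gram matrices is a Gram matrix. The product is diffuse if one factor is. Indeed, if $(y_x)$ is diffuse and $\|y'_x\|\le1$, applying (4) for each coordinate $i$ of $y'_x$ gives
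$$\Big\|\sum_xe_x\sqrt{q_x}\,y_x\otimes y'_x\Big\|^2\le\frac1m\sum_{i,x}e_x^2(y'_{x,i})^2\le\frac{\|e\|^2}m.$$

Let $\mathcal Y$ be the convex hull of the matrices
$$Y_{ox}=\varepsilon(o)\,\gamma_{\pi(o)}(x),\tag{13}$$
where $\pi$ is a strategy and $\varepsilon,\gamma_1,\dots,\gamma_k$ take values $\pm1$. Then $\|A\|_{(k)}=\max_{Y\in\mathcal Y}\langle A,Y\rangle$.

**Lemma 7** *If $Y\in\mathcal Y$ and $K$ is a diffuse Gram matrix, then $|\langle Q,Y\circ K\rangle|\le27t$.*

**Proof.** Let $\beta$ be the supremum of the left side over all such $Y$ and $K$. It is finite because their entries are bounded by 1. For $\|y\|\le1$, put
$$\psi(g,y)=e^{(\|y\|^2-1)/2}\sin\langle g,y\rangle\in[-1,1].$$
The product formula for sines gives $\mathbb E\,\psi(g,\xi)\psi(g,y)=e^{-1}\sinh\langle\xi,y\rangle$.

Take $Y$ as in (13) and $K_{ox}=\langle\xi_o,y_x\rangle$ with $(y_x)$ diffuse. Let $u_a(x)=\gamma_a(x)\psi(g_a,y_x)$. Then
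$$\mathbb E\sum_o\varepsilon(o)\,\psi(g_{\pi(o)},\xi_o)\,(Qu_{\pi(o)})_o=e^{-1}\langle Q,Y\circ\sinh K\rangle.$$
By Lemma 6, $|\langle Q,Y\circ\sinh K\rangle|\le8et$. By convexity this holds for all $Y\in\mathcal Y$.

Every positive power of $K$ is a diffuse Gram matrix. Expanding $\sinh K=K+K^3/3!+\cdots$ therefore gives $\beta\le8et+(\sinh1-1)\beta$. Hence $\beta\le27t$. ∎

**Proof of Theorem 4.** By (10), $\|Q\|_{(k)}\le t\sqrt k$. Lemma 4 with $n=\lfloor N/k\rfloor\ge N/(2k)$ gives $W(N)\le Ct\sqrt{kL}$. Letting $t$ decrease to $35R(N)$ proves the first inequality. The second takes four steps.

*Step 1: duality.* Let $\lambda^2=k/(NL^3)$. By the minimax theorem,
$$\min_{B'}\big(\|Q-B'\|_{(k)}+\lambda\nu_q(B')\big)=\max\Big\{\langle Q,Y\rangle:\ Y\in\mathcal Y,\ \sum_xq_xY_{ox}^2\le\lambda^2\text{ for all }o\Big\}.\tag{14}$$
Fix a maximizer $Y$. We will show that $\langle Q,Y\rangle\le Ct\sqrt{k/L}$.

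*Step 2: a diffuse approximation.* Write $Y$ as a finite mixture, indexed by $\omega$, of matrices of the form (13). Consider functions of $(\omega,a)$, with the inner product given by the mixture weights and the uniform distribution on actions. The functions
$$\xi_o(\omega,a)=\sqrt k\,\varepsilon^\omega(o)\,\mathbf 1\{\pi^\omega(o)=a\},\qquad y_x(\omega,a)=\gamma_a^\omega(x)$$
are unit vectors, and $\langle\xi_o,y_x\rangle=Y_{ox}/\sqrt k$.

In orthonormal coordinates, let $\Sigma=\sum_xq_xy_xy_x^\top$. Let $\Pi$ project onto its eigenspaces with eigenvalues above $1/m$. The vectors $y'_x=(I-\Pi)y_x$ are diffuse, and
$$\|\Pi\xi_o\|^2\le m\,\xi_o^\top\Sigma\,\xi_o\le m\lambda^2/k=L^{-2}.$$
Thus $J_{ox}=\langle-L\Pi\xi_o,y_x\rangle$ is a Gram matrix, $K_{ox}=\langle\xi_o,y'_x\rangle$ is a diffuse Gram matrix, and
$$K=Y/\sqrt k+J/L.\tag{15}$$

For $j\ge2$, factoring $K^{j-1}-(J/L)^{j-1}$ entrywise and multiplying by $K$ gives
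$$K^j=\frac Y{\sqrt k}\circ\sum_{i=0}^{j-2}L^{-i}J^i\circ K^{j-1-i}\;+\;L^{-(j-1)}J^{j-1}\circ K.$$
Each product $J^i\circ K^{j-1-i}$ in the sum is a diffuse Gram matrix. Also $\sum_{i\ge0}L^{-i}\le4$, since $L\ge\ln4$. By Lemma 7 and (12),
$$|\langle Q,K^j\rangle|\le\frac{108\,t}{\sqrt k}+tL^{-j/2}\qquad(j\ge2).\tag{16}$$

*Step 3: the best of $k$ Gaussian actions.* Let $u_a(x)=\psi(g_a,y'_x)$, and let $\pi(o)$ maximize $\langle g_a,\xi_o\rangle$ over $a$. The maximum $\Gamma$ is distributed as the largest of $k$ independent standard normal variables. Given all the values $\langle g_a,\xi_o\rangle$, the variable $\langle g_{\pi(o)},y'_x\rangle$ is normal with mean $K_{ox}\Gamma$ and variance $\|y'_x\|^2-K_{ox}^2$. Therefore
$$\mathbb Eu_{\pi(o)}(x)=e^{-1/2}f(K_{ox}),\qquad\text{where } f(z)=e^{z^2/2}\,\mathbb E\sin(z\Gamma).$$
Lemma 6 now gives $\langle Q,f(K)\rangle\le8\sqrt e\,t$.

Write $f(z)=\sum_{j\ge1}f_jz^j$. Then $f_1=\mathbb E\Gamma\ge c\sqrt L$. The variable $|\Gamma|$ is a 1-Lipschitz function of $k$ standard normal variables and has mean at most $\sqrt{2L}$. By Lemma 2, for $z>0$,
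$$\sum_j|f_j|z^j\le e^{z^2/2}\,\mathbb Ee^{z|\Gamma|}\le\exp\big(z^2+z\sqrt{2L}\big).$$
At $z=1$ this is at most $e^2\sqrt{2k}$, because $\sqrt{2L}\le1+L/2$. At $z=L^{-1/2}$ it is at most $e^3$. Combining these bounds with (16),
$$f_1\langle Q,K\rangle\le8\sqrt e\,t+108\sqrt2\,e^2t+e^3t.$$
Hence $\langle Q,K\rangle\le Ct/\sqrt L$. By (12) and (15),
$$\langle Q,Y\rangle\le\sqrt k\,\big(Ct/\sqrt L+t/L\big)\le Ct\sqrt{k/L}.$$

*Step 4: the weights.* Let $B'$ attain the minimum in (14). Apply Lemma 4 to $B+B'$ with $n=\lfloor NL^4/k\rfloor$, for which $L/n\le2\lambda^2$. This gives
$$W(NL^4)\le2\|Q-B'\|_{(k)}+10\lambda\,\nu_q(B')+10\lambda t\sqrt N\le Ct\sqrt{k/L}.$$
Letting $t$ decrease to $35R(N)$ completes the proof. ∎

## Related Work

Charnes & Shenoy (2004) develop Monte Carlo methods for IDs with several decisions. Ortiz & Kaelbling (2000b) and Abbasnejad, Domke, & Sanner (2015) study better importance functions. Theorem 1 covers any importance function chosen without using the utilities. Theorem 4 also limits importance functions learned from sampled utilities. Chatterjee & Diaconis (2018) determine the sample size needed by the importance sampling estimator itself, whereas we allow arbitrary weights and require only a good selection.

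For one observation, Even-Dar, Mannor, & Mansour (2006) and Mannor & Tsitsiklis (2004) establish the worst-case sample size $\Theta(k\epsilon^{-2}\ln(1/\delta))$ for accuracy $\epsilon$ and confidence $1-\delta$. Pla et al. (2026) distinguish samples drawn in advance from samples drawn at decision time. Our results concern the first kind only.

The closest work concerns linear estimators. Donoho, Liu, & MacGibbon (1990) prove that they are nearly minimax over boxes under squared loss. Juditsky & Nemirovski (2018) treat indirect observations and a family of losses that includes $\ell_1$. Their guarantee is for estimation with a fixed design and Gaussian noise, and it loses a factor logarithmic in the size of the problem. Theorem 4 has no dependence on the number of states or observations, and it compares against adaptive methods that need only select. Corollary 1 gives the sharp dependence on the number of actions.

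Donoho & Johnstone (1994) show that soft thresholding, which we use in Algorithm 1, can greatly outperform linear estimators on sparse parameter sets. Our parameter set is a full cube, and the advantage comes from the maximum over actions. The behavior of sparse three-valued variables behind the example goes back to Rosenthal (1970). The expansion in Theorem 3 follows Linial, Mansour, & Nisan (1993). The halfspace argument in Theorem 1 is related to that of Ben-David, Eiron, & Simon (2002).

The proof of Theorem 4 also adapts known techniques. Ionides (2008) studies truncated importance weights. The choice of $p$ and $q$ is a change of density in the spirit of Lewis (1978). The two information bounds follow the ideas of the van Trees inequality (Gill & Levit, 1995) and of Russo & Zou (2016). Lemma 7 adapts the tensor-power proofs of Grothendieck's inequality (see Pisier, 2012). Step 3 uses the Gaussian rounding rule of Frieze & Jerrum (1997).

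## Summary and Conclusion

For a fixed number of actions, suitably chosen weighted averages attain the minimax regret up to a constant factor in every single-decision ID with known $P$. Comparison, adaptive sampling and nonlinear processing together can gain only this constant. The constant grows with the number of actions, however. Its order is exactly $\sqrt{k/\ln k}$ when weighted averages receive $\ln^4(2k)$ times as many samples. At accuracies inside this gap, they can need exponentially more samples than a thresholding method.

Two questions remain open. We do not know whether the factor $\ln^4(2k)$ can be removed; without it, our upper and lower bounds differ by a factor of order $\ln k$. Also, the weights behind Theorem 4 come from optimization over the full matrix $P$, and we do not know when they can be computed efficiently from the graph of the ID.
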